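# Network Sparsification to Preserve Diffusion Kernels under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source inference relies on the diffusion kernel: the probability that given sources have reached a given node by a given time. Network Infusion approximates this kernel from a few paths, without full knowledge of the dynamics, but the approximation can fail on networks with overlapping paths. We prove that a sparse description exists for every undirected weighted network. A network on $n$ nodes has a reweighted subnetwork with $n\,\mathrm{polylog}(n)$ edges that preserves all infection probabilities and outbreak size distributions from boundedly many sources, at all times, within any fixed tolerance in probability and transmission rate. One subnetwork serves simultaneously for SI dynamics, SIR dynamics with every infection and recovery rate, and Weibull delays of bounded shape. It can be computed in nearly linear time. We show that its size is optimal up to a factor $\log^2 n$, and that linear growth in the number of sources is necessary. Finally, unlike cuts, expected outbreak sizes cannot be preserved for all source sets with $n\,\mathrm{polylog}(n)$ edges.

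## 1 Introduction

A disease travels along contacts, a news story along friendships, and a financial shock along debts. In each case the network may have a very large number of weak connections. Any one of them is unlikely to be used, yet together they can decide where the diffusion goes and when it arrives.

Feizi, Médard, Quon, Kellis and Duffy [1] met this difficulty in source inference. Their method, Network Infusion (NI), compares an observed infection pattern with the diffusion kernel of each candidate source. To make the kernel tractable, they keep only $k$ edge-disjoint shortest paths between two nodes. They argue that an approximation should serve many diffusion models at once, because the true dynamics are rarely known. Their optimality guarantees under the susceptible-infected (SI) model concern trees, and they propose extending the approach to susceptible-infected-recovered (SIR) dynamics.

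This raises a structural question. Is diffusion on an arbitrary network governed by a sparse set of connections, and can that set be chosen before the dynamics are known? For cuts and Laplacians, the corresponding question is answered by graph sparsification [2]–[4]. For epidemics, sparsification has been used with success in simulations [5], but we know of no earlier guarantee for general networks. Neither disjoint paths nor spectral approximation provides one (Section 2.2).

We answer the question affirmatively for all undirected weighted networks. For Markovian SI and SIR dynamics, fixed accuracy and boundedly many sources, $O(n\log^3 n)$ edges suffice. No assumption is made on degrees, cycles, expansion or the range of the weights.

The key idea is to measure an edge by how long it has to act before some other route makes it irrelevant. These opportunities have nearly linear total mass in every network. We sample edges in proportion to them, and show that the sample splits into independent copies of the relevant randomness of the original network. Consequently one fixed sparse network is as accurate as an average of many independent simulations, however long the transmission chains are.

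Section 3 states the results, and Section 4 gives lower bounds. The proofs are collected in the Appendix.

## 2 Problem Setup, Difficulties, and Prior Work

This section defines the dynamics and the notion of approximation, shows why the natural approaches fail, and reviews related results.

### 2.1 Sparsification Problem Setup

A *network* $G=(V,E,w)$ is a finite simple undirected graph with $n\ge2$ nodes and weights $w_e>0$. We write $cG$ for the network with weights $cw_e$. A *subnetwork* has the same nodes, a subset of the edges, and arbitrary positive weights.

Each edge has an *exposure* $x_e$, which is exponential with rate $w_e$. Each node has a *recovery clock* $\zeta_i$, which is exponential with rate $1$. All these variables are independent. A missing edge is treated as having exposure $\infty$. Throughout, $\kappa$ is a fixed positive integer.

**Definition 1 (Dynamics).** A *profile* is a nondecreasing function $g:(0,\infty]\to[0,\infty]$ with $g(0+)=0$ and $\lim_{x\to\infty}g(x)=\infty$. It has *order $\kappa$* if

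$$g(x/c)\le c^{-1/\kappa}g(x)\qquad\text{for all } x \text{ and all } c\ge1. \tag{1}$$

The *dynamics* are given by a profile $g$ and a recovery rate $\gamma\ge0$, and have the order of $g$. A step from node $i$ across an edge $e$ has *delay* $g(x_e)$. It is *open* if its delay is at most the infectious period $\zeta_i/\gamma$, which is infinite when $\gamma=0$.

For a source set $\mathcal S$ and $0<t<\infty$, the *snapshot* $V^t=V^t_{g,\gamma}(x,\zeta)$ consists of the nodes reachable from $\mathcal S$ by open steps of total delay at most $t$. It includes the nodes that have recovered. The *diffusion kernel* is $p^G_{\mathcal S,j}(t)=\Pr_G[j\in V^t]$.

Lowering exposures enlarges $V^t$. Using separate exposures for the two directions of an edge would give the same law, since only the endpoint infected first can use the edge. The definition covers the following models.

- The profile $g(x)=x/\lambda$ gives Markovian SIR dynamics, and Markovian SI dynamics when $\gamma=0$. It has order $1$. The heterogeneous model of [1] is the case $\lambda=1$, $\gamma=0$.
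- The profile $g(x)=x^{1/a}$ gives Weibull delays of shape $a$, and has order $\kappa$ if $a\le\kappa$. The shape fitted to the Digg data in [1] is about $0.51$.
- Setting $g=\infty$ above a threshold $x_0$ preserves (1) and models a fixed infectious period. For $\gamma=0$, the final state is an independent cascade with edge probabilities $1-\mathrm e^{-x_0w_e}$.
- More generally, a node of infection age $a$ may transmit at rate $w_e\phi(a)$, where $\phi(a)/a^{\kappa-1}$ is nonincreasing. Then $g$ is the generalized inverse of $\int_0^a\phi$.

**Definition 2 (Sparsifier).** A *query* is a pair $(\mathcal S,\mathcal A)$, where $\mathcal S$ is a source set and $\mathcal A\subseteq2^V$ is closed under taking supersets. A subnetwork $H$ is an *$\epsilon$-sparsifier* for a family $\mathcal Q$ of queries if

$$\Pr_{\mathrm e^{-\epsilon}G}[V^t\in\mathcal A]-\epsilon\ \le\ \Pr_H[V^t\in\mathcal A]\ \le\ \Pr_{\mathrm e^{\epsilon}G}[V^t\in\mathcal A]+\epsilon \tag{2}$$

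for every query in $\mathcal Q$, all dynamics of order $\kappa$, and every $t$.

The main example is the family $\mathcal Q_m$, which pairs each set of at most $m$ sources with the events $\{j\in V^t\}$ and $\{|V^t|\ge r\}$. It has at most $2n^{m+1}$ members. For Markovian SI dynamics, scaling the weights is the same as scaling time, so (2) gives

$$p^G_{\mathcal S,j}(\mathrm e^{-\epsilon}t)-\epsilon\le p^H_{\mathcal S,j}(t)\le p^G_{\mathcal S,j}(\mathrm e^{\epsilon}t)+\epsilon .$$

Letting $t\to\infty$ in (2) covers the final outbreak as well.

### 2.2 Difficulties of the Sparsification Problem

The first two remarks use $g(x)=x$ and $\gamma=0$.

**Remark 1.** Disjoint paths do not suffice for any $k$. Join nodes $a$ and $b$ by $s$ two-edge paths with unit weights. Attach $i$ to $a$ and $j$ to $b$ by edges of weight $s$. Any two paths from $i$ to $j$ overlap, so the path-based kernel of [1] uses just one of them. At time $t=s^{-1/4}$ that kernel is at most $t^2/2\to0$, whereas $p_{i,j}(t)\to1$.

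**Remark 2.** Spectral approximation does not suffice either. Join $i$ and $j$ by one edge and by $s$ disjoint paths of length $r=\lceil\ln s\rceil$, all with unit weights. The edge $ij$ has effective resistance at most $r/s$. Deleting it changes every Laplacian quadratic form, and hence every cut, by a factor $1-o(1)$. Sampling by effective resistance, with polylogarithmic oversampling, deletes it with probability tending to one. Yet deleting it lowers $p_{i,j}(1)$ from at least $1-1/\mathrm e$ to at most $s/r!\to0$.

**Remark 3.** Some restrictions are necessary. No edge can be removed from a complete bipartite graph directed from one side to the other, or from a complete graph with deterministic unit delays. Nor can the entire law of the diffusion be preserved in total variation: on a complete graph, the first node infected by the source is uniform among $n-1$ nodes.

### 2.3 Prior Work

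Provable source inference for the SI model began with trees [6]. The optimality results for NI [1] concern expected scores, and the path-based kernel is justified there for trees and very sparse random graphs.

Cut sparsifiers are due to Benczúr and Karger [2]. Spectral sparsifiers can be obtained by effective resistance sampling [3], and exist with $O(n)$ edges [4]. Spanners approximate deterministic distances, but with $n\,\mathrm{polylog}(n)$ edges their distortion must in general grow with $n$ [7]. Goemans and Vondrák [8] and Vondrák [9] find sparse edge sets that contain a minimum spanning tree or a spanner of a random subgraph. Those sets grow as individual edges become less likely to be present, which is the regime of interest here.

Mercier, Scarpino and Moore [5] show experimentally that effective resistance sampling preserves SIR dynamics on a mobility network. Mathioudakis et al. [10] select subnetworks that explain recorded cascades. Influence sketches [11] estimate expected outbreak sizes under specified dynamics, but do not produce a subnetwork. On complete graphs with random lengths, it is classical that only $O(n\log n)$ edges lie on shortest paths [12], [13].

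Several ideas in our proofs come from earlier work. Lemma 1 adapts the girth argument with which Kapralov and Panigrahy [14] bound the sum of their robust connectivities. We combine it with node sampling, as used for fault tolerance in [8], [15]. The averaging step in Appendix A.3 is a Poisson version of Hoeffding's argument for $U$-statistics [16]. Induced matchings were used as an obstruction to sparsification by Goel, Kapralov and Khanna [17].

## 3 Main Results

We first bound the number of edges needed by a single realization of the diffusion. We then construct one subnetwork that represents the diffusion in law, and apply it to source inference.

### 3.1 The Edges Used by One Realization

**Theorem 1.** Every network has a random edge set $B$, determined by the exposures, with

$$\mathbb E|B|\le 2n\,(2\lceil\log_2n\rceil)^\kappa$$

and the following property. For every profile $g$ of order $\kappa$, all shortest path distances for the lengths $g(x_e)$ are the same in $(V,B)$ as in $(V,E)$.

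Moreover, let $T(i,j)$ be the infection time of $j$ from the source $i$ when $g(x)=x$ and $\gamma=0$. Then

$$\sum_{ij\in E}w_{ij}\,\mathbb E\,T(i,j)=\mathbb E\,\#\{\text{edges on shortest paths}\}\le4n\lceil\log_2n\rceil. \tag{3}$$

Inequality (3) is an analogue for infection times of Foster's identity $\sum w_{ij}R_{\rm eff}(i,j)=n-1$ for connected electrical networks. Its order is sharp. On the complete graph with unit weights, $\mathbb ET(i,j)\sim(\ln n)/n$ [18], so the sum is asymptotic to $\frac12n\ln n$.

**Corollary 1.** For Markovian SI dynamics on any network, all functions $p_{i,j}(\cdot)$ can be computed to uniform error $\epsilon$, with probability at least $1-1/n$, in expected time $O(\epsilon^{-2}n^2\log^2n)$.

For comparison, the path-based approximation in [1] costs $O(k|E|n+kn^2\log n)$. Running times here count operations on real numbers.

### 3.2 Sparsification under Unknown Dynamics

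The set $B$ changes from one realization to the next, and every edge may have a tiny probability of belonging to it. Obtaining a fixed subnetwork therefore requires reweighting.

Fix $0<\epsilon\le1/2$ and a nonempty family $\mathcal Q$ of queries. Put

$$\ell=\ln\frac n\epsilon,\qquad \delta=\frac{\epsilon}{100n},\qquad L=2\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad q=\frac1{6L},$$

$$K=\Big\lceil \frac{C_\kappa}{\epsilon^{2}}\Big(\ln|\mathcal Q|+\frac\ell\epsilon\Big)\Big\rceil ,$$

where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$.

**Definition 3 (Detours and cutoffs).** An *$a$-detour* for an edge $e$ is a path between its endpoints, possibly $e$ itself, whose exposures satisfy

$$\sum_f x_f^{1/\kappa}\le a^{1/\kappa},\qquad \max_f x_f\le a/L^\kappa .$$

Let $U$ contain each node independently with probability $q$, independently of the exposures. Numbers $\tau_e>0$ are *valid cutoffs* if each edge $e$ has, with probability at least $1/2$, a $\tau_e$-detour whose interior nodes lie in $U$.

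**Algorithm 1.** Given valid cutoffs, treat the edges independently.

- If $Kw_e\tau_e\ge1$, call $e$ *heavy* and keep it with weight $w_e$.
- Otherwise call $e$ *light*. Draw $N_e$ from the Poisson distribution with mean $Kw_e\tau_e$. Give $e$ the weight $N_e/(K\tau_e)$, and delete it if $N_e=0$.

The algorithm uses only the order of the dynamics and the number of queries. The following is our main result.

**Theorem 2.** Every network has valid cutoffs with $\sum_ew_e\tau_e\le24nL^{\kappa+1}$. For any valid cutoffs, with probability at least $4/5$, Algorithm 1 returns an $\epsilon$-sparsifier for $\mathcal Q$ with at most $10K\sum_ew_e\tau_e$ edges.

In particular, every network has an $\epsilon$-sparsifier for $\mathcal Q_m$ with

$$O_\kappa\!\left(\frac{m+\epsilon^{-1}}{\epsilon^2}\;n\log^{\kappa+2}\frac n\epsilon\right)$$

edges.

**Remark 4.** The number of paths in [1] is likened there to the order of a Taylor expansion of the network. By Remark 1, that expansion need not converge to the true kernel. The parameter $K$ plays a similar role, and Theorem 2 bounds the resulting error on every network.

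**Proposition 1 (Computational complexity).** There is an algorithm with expected running time $(|E|+n)\,\ell^{O(1)}$ that, with probability at least $3/4$, returns an $\epsilon$-sparsifier for $\mathcal Q$ with $O_\kappa(Kn\ell^{3\kappa+1})$ edges.

### 3.3 Multi-source Inference on the Sparse Network

As in the mean-field setting of [1], suppose that we observe $z$ independent snapshots. They share an unknown source set $\mathcal S^*$ of size at most $m$, unknown dynamics of order $\kappa$, and an unknown observation time. Let $p_j^*$ be the true infection probability of node $j$, and let $\hat p_j$ be its observed frequency.

Let $H$ be an $\epsilon$-sparsifier for $\mathcal Q_m$. We *accept* a set $\mathcal S$ of at most $m$ nodes if, for some dynamics of order $\kappa$ and some $t$,

$$p^{\mathrm e^{-\epsilon}H}_{\mathcal S,j}(t)-2\epsilon\le\hat p_j\le p^{\mathrm e^{\epsilon}H}_{\mathcal S,j}(t)+2\epsilon\qquad\text{for all } j .$$

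**Corollary 2.** Suppose $z\ge\ln(2n/\alpha)/(2\epsilon^2)$. With probability at least $1-\alpha$, the set $\mathcal S^*$ is accepted, and every accepted set satisfies, for some dynamics of order $\kappa$ and some $t$,

$$p^{\mathrm e^{-2\epsilon}G}_{\mathcal S,j}(t)-4\epsilon\le p_j^*\le p^{\mathrm e^{2\epsilon}G}_{\mathcal S,j}(t)+4\epsilon\qquad\text{for all } j .$$

Thus the sparse network retains the true sources, and rejects every candidate that the full kernel rejects with this margin.

## 4 Performance Limits on Adversarial Networks

Each of the following lower bounds uses a single choice of dynamics, with $\gamma=0$, which may be known in advance.

**Theorem 3.** Let $0<\epsilon\le10^{-3}$.

**(a)** For all large $n$ there is a network with $\Omega_\kappa(n\log^\kappa n)$ edges for which every $\epsilon$-sparsifier for $\mathcal Q_1$ keeps every edge.

**(b)** If $1\le m\le10^{-5}n$, every $\epsilon$-sparsifier for $\mathcal Q_m$ of the complete graph with unit weights has at least $nm/2$ edges.

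**(c)** Take $g(x)=x$, and let $\sigma_G(\mathcal S)$ be the expected number of nodes infected by time $2$. For infinitely many $n$ there is a network $G$ such that every subnetwork $H$ satisfying

$$\sigma_{\mathrm e^{-\epsilon}G}(\mathcal S)-\epsilon n\le\sigma_H(\mathcal S)\le\sigma_{\mathrm e^{\epsilon}G}(\mathcal S)+\epsilon n\qquad\text{for all }\mathcal S\subseteq V \tag{4}$$

has $n^{1+\Omega(1/\log\log n)}$ edges.

For fixed $m$ and $\epsilon$, part (a) shows that Theorem 2 is optimal up to a factor $\log^2n$. In particular, the linear size of spectral sparsifiers [4] is unattainable. Part (b) shows that the linear dependence on $m$ is necessary. Part (c) shows that a restriction on the family of source sets is needed even for the expected outbreak size.

## 5 Discussion

NI rests on the premise that a diffusion kernel has a sparse description which does not depend on the details of the dynamics. Theorem 2 establishes this premise for all undirected weighted networks and all dynamics of a given order, including SIR. The description must allow paths to overlap, and must let a sampled edge stand for many weak ones.

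Some questions remain open. We have not determined the exact power of $\log n$, which lies between $\kappa$ and $\kappa+2$. We do not know whether the tolerance $\mathrm e^{\pm\epsilon}$ in the weights can be removed. Our argument also does not cover dynamics with reinfection, in which a sampled edge can be used many times.

## Appendix A: Proofs

### A.1 A Bottleneck Lemma

For $e\in E$ and $U\subseteq V$, consider the paths between the endpoints of $e$ that have at most $L$ edges and interior in $U$. Let $\beta_e(U)$ be the minimum, over these paths, of the largest exposure on the path. Define $\beta'_e(U)$ in the same way with the path $e$ excluded, where $\min\emptyset=\infty$. Then $\beta_e=\min(x_e,\beta'_e)$, and $\beta'_e$ is independent of $x_e$.

**Lemma 1.** Let $L$ be any even integer with $2^{L/2}\ge n$. Let $U$ contain each node independently with any probability $q\in(0,1]$. Then

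$$\sum_ew_e\,\mathbb E\beta_e(U)=\sum_e\Pr[x_e<\beta'_e(U)]\le 2n/q .$$

*Proof.* The equality follows by conditioning on $\beta'_e$, because

$$w_e\,\mathbb E\min(x_e,b)=1-\mathrm e^{-w_eb}=\Pr[x_e<b]. \tag{5}$$

Let $B_0$ consist of the edges that have both endpoints in $U$ and satisfy $x_e<\beta'_e(U)$. It contains no cycle of length at most $L$, since an edge of largest exposure on such a cycle would violate this inequality.

If $|B_0|>2|U|$, repeatedly deleting nodes of degree at most two leaves a nonempty subgraph of minimum degree at least three. From any node of that subgraph there are more than $2^{L/2}\ge n$ non-backtracking walks of length $L/2$. Two of them end at the same node, which produces a cycle of length at most $L$. Hence $|B_0|\le2|U|$.

The event $x_e<\beta'_e(U)$ does not depend on whether the endpoints of $e$ belong to $U$. Therefore

$$q^2\sum_e\Pr[x_e<\beta'_e(U)]=\mathbb E|B_0|\le2qn. \qquad\blacksquare$$

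### A.2 Proofs of Theorem 1 and Corollary 1

In this subsection only, take $L=2\lceil\log_2n\rceil$ and $q=1$. Let $B=\{e:x_e<L^\kappa\beta'_e(V)\}$. The function $b\mapsto1-\mathrm e^{-w_eb}$ is concave and vanishes at zero, so

$$\Pr[e\in B]\le L^\kappa\Pr[x_e<\beta'_e(V)].$$

Lemma 1 gives $\mathbb E|B|\le2nL^\kappa$.

If $e\notin B$, its endpoints are joined by a path of at most $L$ edges, each with exposure at most $x_e/L^\kappa<x_e$. By (1), the total delay of this path is at most $g(x_e)$. By induction on the exposure, every edge can be replaced by a walk in $B$ of no greater delay.

Now take $g(x)=x$ and $\kappa=1$. For $e=ij$, write $T(i,j)=\min(x_e,T'_e)$, where $T'_e$ is the distance without $e$. By (5), $w_e\mathbb ET(i,j)=\Pr[x_e<T'_e]$. Almost surely, $x_e<T'_e$ holds exactly when $e$ lies on a shortest path, and it implies $e\in B$. This proves (3).

The algorithm of Karger, Koller and Phillips [13] computes all distances in time $O(n\mu+n^2\log n)$, where $\mu$ is the number of edges on shortest paths. By (3), one sample of the matrix $T$ therefore costs expected time $O(n^2\log n)$.

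The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical distribution function $\widehat\Phi$ of $z$ independent samples from any distribution function $\Phi$ satisfies

$$\Pr\big[\sup|\widehat\Phi-\Phi|>a\big]\le2\mathrm e^{-2za^2}. \tag{6}$$

Taking $O(\epsilon^{-2}\log n)$ samples and a union bound over pairs of nodes proves Corollary 1. $\blacksquare$

### A.3 Proof of Theorem 2

A path attaining $\beta_e(U)$ is an $L^\kappa\beta_e(U)$-detour. By Markov's inequality, the cutoffs $\tau_e=2L^\kappa\,\mathbb E\beta_e(U)$ are valid. Lemma 1 gives

$$\sum_e w_e\tau_e\le4nL^\kappa/q=24nL^{\kappa+1}.$$

Now fix any valid cutoffs. Each edge is kept with probability at most $Kw_e\tau_e$, so the bound on the number of edges holds with probability at least $9/10$. It remains to prove that (2) holds with probability at least $9/10$. From here on, we redefine $\tau_e=\infty$ for heavy edges.

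**Step 1: Exposures above the cutoffs are irrelevant.**

Call a vector $y$ *censored* if $y_e\in(0,\tau_e)\cup\{\infty\}$ for all $e$. For the exposures $x$ of $G$, put $x^\circ_e=x_e$ if $x_e<\tau_e$, and $x^\circ_e=\infty$ otherwise. Writing $\wedge$ for the coordinatewise minimum, we have

$$x^\circ\wedge\tau\le x\le x^\circ. \tag{7}$$

Call a node $i$ *sturdy* if $\zeta_i\ge\ln2$, which has probability $1/2$. Let $\mathcal R=[\delta,\ln(1/\delta)]^V$. Let $\mathcal G$ be the set of pairs $(y,\zeta)$, with $y$ censored and $\zeta\in\mathcal R$, such that every light edge $e$ has a $\tau_e$-detour, for the exposures $y\wedge\tau$, whose interior nodes are sturdy.

**Lemma 2.** We have $\Pr[(x^\circ,\zeta)\notin\mathcal G]\le3\epsilon/100$. If $(y,\zeta)\in\mathcal G$, then

$$V^t\big(c(y\wedge\tau),\zeta\big)=V^t(cy,\zeta) \tag{8}$$

for all $c>0$, all source sets, all times and all dynamics of order $\kappa$.

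*Proof.* A union bound gives $\Pr[\zeta\notin\mathcal R]\le2n\delta$.

Assign each sturdy node independently and uniformly to one of $3L$ classes $U_1,\dots,U_{3L}$. Each class has the law of the set $U$ in Definition 3. Fix a light edge $e$. Let $\psi(U)$ be the probability, over $x$, that $e$ has no $\tau_e$-detour with nonempty interior contained in $U$. The edge $e$ is itself a $\tau_e$-detour with probability at most $w_e\tau_e<1/K\le1/4$. Validity therefore gives $\mathbb E\psi(U)\le3/4$.

Paths between the endpoints of $e$ whose interiors are nonempty and lie in different classes use disjoint edges. So the probability that all classes fail is $\mathbb E\prod_r\psi(U_r)$.

When balls are placed independently in bins, the placement indicators are negatively associated [20]. In particular, the expectation of a product of nonnegative nonincreasing functions of the contents of distinct bins is at most the product of their expectations. Since $\psi$ is nonincreasing,

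$$\mathbb E\prod_r\psi(U_r)\le(3/4)^{3L}\le2^{-L}\le\delta^2 .$$

By (7), a detour for $x$ is also a detour for $x^\circ\wedge\tau$. The total failure probability is thus at most $2n\delta+n^2\delta^2\le3\epsilon/100$.

For (8) we may take $c=1$, since $x\mapsto g(cx)$ also has order $\kappa$. Put $\bar y=y\wedge\tau$. It suffices to prove that every step of finite delay that is open for $\bar y$ can be replaced by a walk that is open for $y$ and has no greater delay.

Consider such a step, from $i$ across $e$. There is nothing to prove if $y_e=\bar y_e$. Otherwise $e$ is light and $\bar y_e=\tau_e$, and we use induction on $\tau_e$. Follow the detour supplied by $\mathcal G$, starting at $i$. By (1), its edges $f$ satisfy

$$g(\bar y_f)\le(\bar y_f/\tau_e)^{1/\kappa}g(\tau_e).$$

These delays sum to at most $g(\tau_e)$, and each is at most $g(\tau_e)/L$. Since the original step is open and $\zeta\in\mathcal R$,

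$$\gamma\, g(\bar y_f)\le\zeta_i/L\le\min(\zeta_i,\ln2).$$

Every step of the detour leaves either $i$ or a sturdy node, so it is open for $\bar y$. Any edge $f$ of the detour with $y_f\ne\bar y_f$ has $\tau_f=\bar y_f<\tau_e$, and can be replaced by the induction hypothesis. $\blacksquare$

**Step 2: Up to scaling, few dynamics need to be checked.**

Put

$$\eta=\epsilon/4,\qquad\nu=\eta/\kappa,\qquad\rho=\nu\delta^3,\qquad M=\lceil\nu^{-1}\ln(1/\rho)\rceil=O_\kappa(\ell/\epsilon).$$

Let $\mathcal N$ be the set of pairs $(h,\gamma')$ with $\gamma'\in\{\delta\mathrm e^{r\nu}:0\le r\le M\}$ and with $h$ a profile of the following form:

- $h=0$ on $(0,\mathrm e^{-M\eta}]$, and $h=\infty$ on $(1,\infty]$;
- on each interval $(\mathrm e^{-j\eta},\mathrm e^{-(j-1)\eta}]$, $1\le j\le M$, the function $h$ is constant, with value in $Z=\{0\}\cup\{\mathrm e^{-r\nu}:0\le r\le M\}$.

These profiles need not have order $\kappa$. Since they are nondecreasing,

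$$|\mathcal N|\le(M+1)\binom{2M+1}{M}\le8^M.$$

**Lemma 3.** For all dynamics $(g,\gamma)$ of order $\kappa$ and every $t$, there are $(h,\gamma')\in\mathcal N$ and $c>0$ such that

$$V^t_{g,\gamma}(x,\zeta)\subseteq V^1_{h,\gamma'}(x/c,\zeta)\subseteq V^t_{g,\gamma}(\mathrm e^{-3\eta}x,\zeta) \tag{9}$$

for all source sets, all $x\in(0,\infty]^E$ and all $\zeta\in\mathcal R$.

*Proof.* We first normalize the parameters without changing any snapshot with $\zeta\in\mathcal R$. Erasing loops shows that only paths matter. If $\gamma>0$, an open path has delay at most $n\ln(1/\delta)/\gamma\le\delta^{-2}/\gamma$, so we may replace $t$ by $\min(t,\delta^{-2}/\gamma)$.

Next replace $(g,\gamma,t)$ by $(g/t,\gamma t,1)$. If now $\gamma<\delta$, we may replace it by $\delta$, since every step of delay at most $1$ is open under either rate. Thus we may assume that $t=1$ and $\delta\le\gamma\le\delta^{-2}$.

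Let $c=\sup\{u:g(u)\le1\}$, which is positive and finite. On the $j$th interval, let $h$ equal $g(c\mathrm e^{-j\eta})$ rounded down to $Z$. Round $\gamma$ down to an allowed value $\gamma'$, so that $\gamma'\le\gamma\le\mathrm e^\nu\gamma'$.

A path of $g$-delay at most $1$ uses only exposures $u\le c$, and for these $h(u/c)\le g(u)$. This gives the first inclusion.

By (1), $g(c\mathrm e^{-M\eta})\le\mathrm e^{-M\nu}\le\rho$. For every $u\le c$, the construction therefore gives $g(\mathrm e^{-\eta}u)\le\max(\mathrm e^\nu h(u/c),\rho)$. Applying (1) again,

$$g(\mathrm e^{-3\eta}u)\le\max\big(\mathrm e^{-\nu}h(u/c),\rho\big).$$

Consider a path that is open for $(h,\gamma')$ and $x/c$, with delay at most $1$. All its exposures $x_e$ are at most $c$. Its delay for $g$ and $\mathrm e^{-3\eta}x$ is at most $\mathrm e^{-\nu}+n\rho\le1$. Each of its steps, from a node $i$ across an edge $e$, remains open because

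$$\gamma\, g(\mathrm e^{-3\eta}x_e)\le\max\big(\gamma'h(x_e/c),\delta\big)\le\zeta_i .$$

This gives the second inclusion. $\blacksquare$

For a query $(\mathcal S,\mathcal A)\in\mathcal Q$, a pair $(h,\gamma')\in\mathcal N$ and $c>0$, define the *test event*

$$\mathcal E_c=\{(y,\zeta):V^1_{h,\gamma'}(y/c,\zeta)\in\mathcal A\}.$$

These events increase with $c$. Since $h$ is a left-continuous step function, they have the form $\{Y\le c\}$ for a single variable $Y$ with values in $[0,\infty]$. All test events are therefore sublevel events of at most $8^M|\mathcal Q|$ variables.

**Step 3: The sampled network contains $K$ independent simulations.**

For each light edge $e$, take an independent Poisson process of rate $w_e$ on $[0,K\tau_e)$. Realize $N_e$ as its number of points. Cut the interval into $K$ consecutive windows of length $\tau_e$. Let $y^{(r)}_e$ be the distance from the start of window $r$ to its first point, or $\infty$ if that window is empty.

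For heavy edges, let the $y^{(r)}_e$ be independent exponentials of rate $w_e$. Let $\zeta^{(1)},\dots,\zeta^{(K)}$ be independent copies of $\zeta$.

The pairs $(y^{(r)},\zeta^{(r)})$ have two properties.

1. They are independent, and each has the law $P$ of $(x^\circ,\zeta)$.
2. Conditionally on $N=(N_e)$, they all have the same law, which we call $Q_N$. Indeed, given $N$, the points are independent and uniform in their intervals.

Let $\widehat P$ be the empirical distribution of the $K$ pairs. The second property says that $Q_N=\mathbb E[\widehat P\mid N]$. Taking suprema over test events, Jensen's inequality gives

$$\mathbb E\sup_{\mathcal E}|Q_N(\mathcal E)-P(\mathcal E)|\le\mathbb E\sup_{\mathcal E}|\widehat P(\mathcal E)-P(\mathcal E)|.$$

By the first property and (6), the right side is at most

$$\frac\epsilon{100}+2\cdot8^M|\mathcal Q|\exp\Big(-\frac{2K\epsilon^2}{10^4}\Big)\le\frac\epsilon{50},$$

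provided $C_\kappa$ is large enough. Define

$$\Delta=\sup_{\mathcal E}|Q_N(\mathcal E)-P(\mathcal E)|+Q_N(\mathcal G^c).$$

Since $\mathbb EQ_N(\mathcal G^c)=P(\mathcal G^c)$, Lemma 2 gives $\mathbb E\Delta\le\epsilon/20$. Hence $\Delta\le\epsilon/2$ with probability at least $9/10$. Fix such a value of $N$, and let $H$ be the resulting subnetwork.

**Step 4: Comparing the two diffusions.**

Let $(y,\zeta)=(y^{(1)},\zeta^{(1)})$, which has law $Q_N$. For a light edge with $N_e\ge1$, let $u_e$ be the first point of its entire Poisson process, and put

$$x'_e=-K\tau_e\ln\Big(1-\frac{u_e}{K\tau_e}\Big).$$

As $u_e$ is the minimum of $N_e$ independent uniform points, $x'_e$ is exponential with rate $N_e/(K\tau_e)$. Put $x'_e=\infty$ for deleted edges, and $x'_e=y_e$ for heavy edges. Then $(x',\zeta)$ has exactly the law of the exposures and recovery clocks of $H$.

For a retained light edge, $x'_e\ge u_e$. If moreover $u_e<\tau_e$, then $x'_e\le u_e/(1-1/K)\le\mathrm e^\eta u_e$. It follows that

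$$y\wedge\tau\le x'\le\mathrm e^\eta y. \tag{10}$$

Fix a query, dynamics of order $\kappa$, and a time. Suppressing $\zeta$, let $F(x)$ be the indicator that $V^t_{g,\gamma}(x)\in\mathcal A$. Let $\widetilde F(x)$ be the indicator that the middle set in (9) belongs to $\mathcal A$. Both $\widetilde F$ and $\widetilde F(\mathrm e^{4\eta}\,\cdot)$ are indicators of test events.

When $(y,\zeta)\in\mathcal G$, relations (10), (8) and (9) give

$$\widetilde F(\mathrm e^{4\eta}y)\le F(\mathrm e^\eta y)\le F(x')\le F(y\wedge\tau)=F(y)\le\widetilde F(y).$$

By the definition of $\Delta$,

$$\mathbb E\widetilde F(\mathrm e^{4\eta}x^\circ)-\Delta\ \le\ \Pr_H[V^t\in\mathcal A]\ \le\ \mathbb E\widetilde F(x^\circ)+\Delta, \tag{11}$$

where the expectations refer to $G$. When $(x^\circ,\zeta)\in\mathcal G$, relations (7), (8) and (9) give

$$\widetilde F(\mathrm e^{4\eta}x^\circ)\ge F(\mathrm e^{4\eta}x^\circ)=F(\mathrm e^{4\eta}x),\qquad \widetilde F(x^\circ)\le F(\mathrm e^{-3\eta}x).$$

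Substitute these into (11), and use $\Delta+P(\mathcal G^c)\le\epsilon$ and $4\eta=\epsilon$. We obtain

$$\mathbb EF(\mathrm e^{\epsilon}x)-\epsilon\le\Pr_H[V^t\in\mathcal A]\le\mathbb EF(\mathrm e^{-\epsilon}x)+\epsilon .$$

The vectors $\mathrm e^{\pm\epsilon}x$ have the law of the exposures of $\mathrm e^{\mp\epsilon}G$, so this is (2). The choice of $N$ did not depend on the query, the dynamics or the time. $\blacksquare$

### A.4 Proof of Proposition 1

We estimate the cutoffs with distance oracles, as in [14]. Thorup and Zwick [21] preprocess a connected undirected graph with nonnegative lengths in expected time $O(r|E|n^{1/r})$. Afterwards, for any two nodes at distance $d$, they return in time $O(r)$ an estimate $\hat d\in[d,(2r-1)d]$. We take $r=\lceil\log_2n\rceil$, so that $\hat d\le Ld$, and treat components separately.

In each round, draw fresh $U$ and $x$. Build the oracle on the subgraph induced by $U$, with lengths $x_f^{1/\kappa}$. For each edge $e$ of this subgraph, query its endpoints and record $(L\hat d_e)^\kappa$.

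Let $a_e$ be the least $a$ for which $e$ has an $a$-detour with interior in $U$. A shortest path is an $(Ld_e)^\kappa$-detour, and $d_e\le L\beta_e(U)^{1/\kappa}$. Hence

$$a_e\le(L\hat d_e)^\kappa\le L^{3\kappa}\beta_e(U).$$

Conditioning on both endpoints of $e$ lying in $U$ does not change the law of $a_e$ or of $\beta_e(U)$.

Continue until every edge has $I=\lceil8\ln(100n^2)\rceil$ records, which takes $O(q^{-2}\log n)$ rounds in expectation. Let $\tau_e$ be four times the average of the first $I$ records of $e$.

These records are independent, and each is at least the smallest median of $a_e$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them are, except with probability $\mathrm e^{-I/8}$. In that case $\tau_e$ is at least this median. So all cutoffs are valid with probability at least $0.99$.

By Lemma 1, $\mathbb E\sum_ew_e\tau_e\le48nL^{3\kappa+1}$. The sum is at most one hundred times this bound with probability at least $0.99$. Finally, run Algorithm 1, which takes expected time $O(|E|)$, and apply Theorem 2. $\blacksquare$

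### A.5 Proof of Corollary 2

Multiplying all weights by $c$ is equivalent to replacing $g$ by $x\mapsto g(x/c)$. Hence $cH$ is an $\epsilon$-sparsifier of $cG$ for every $c>0$. Taking $c=\mathrm e^{\pm\epsilon}$ gives, for each kernel entry,

$$p^{\mathrm e^{-2\epsilon}G}-\epsilon\le p^{\mathrm e^{-\epsilon}H}\le p^G+\epsilon,\qquad p^G-\epsilon\le p^{\mathrm e^{\epsilon}H}\le p^{\mathrm e^{2\epsilon}G}+\epsilon .$$

By Hoeffding's inequality, $\max_j|\hat p_j-p^*_j|\le\epsilon$ with probability at least $1-\alpha$. Both claims follow on this event. $\blacksquare$

### A.6 Proof of Theorem 3

**(a)** Take $g(x)=x^{1/\kappa}$ and

$$D=\Big\lfloor\frac{(\frac14\ln n)^\kappa}{2\,\kappa!}\Big\rfloor.$$

Let $r$ be the largest integer with $4D^{2r}\le n$, so that $D^r\ge\sqrt n/(2D)$. By Erdős and Sachs [22], there is a $D$-regular graph of girth greater than $2r$ on at most $4D^{2r}$ nodes. Let $G$ consist of as many disjoint copies as fit, together with isolated nodes, and give all edges unit weight. It has at least $nD/4$ edges.

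Fix an edge $ij$. Every other path from $i$ to $j$ has some length $s\ge2r$. By the girth condition it is determined by its first $s-r$ steps, so there are at most $D^{s-r}$ such paths.

Suppose that all weights are at most $2$. Each delay then has density at most $2\kappa a^{\kappa-1}$ at $a>0$. So $s$ delays sum to at most $1$ with probability at most $(2\,\kappa!)^s/(\kappa s)!$. The probability that some path other than $ij$ has delay at most $1$ is therefore at most

$$D^{-r}\sum_s\frac{(2D\,\kappa!)^s}{(\kappa s)!}\le D^{-r}\exp\big((2D\,\kappa!)^{1/\kappa}\big)\le2Dn^{-1/4}=o(1). \tag{12}$$

If a sparsifier $H$ gives $ij$ the weight $w'$, then (2) and (12) imply

$$1-\mathrm e^{-w'}\le1-\exp(-\mathrm e^\epsilon)+\epsilon+o(1).$$

Thus all weights of $H$ are at most $2$, and (12) applies to $H$. If $H$ omits an edge $ij$, then $p^H_{i,j}(1)=o(1)$. This contradicts (2), which requires $p^H_{i,j}(1)\ge1-\exp(-\mathrm e^{-\epsilon})-\epsilon$.

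**(b)** Take $g(x)=x$. Suppose that a node $j$ has at most $m$ neighbors in $H$. Choose a set $\mathcal S$ of $m$ nodes that contains these neighbors and excludes $j$. Then $p^H_{\mathcal S,j}(t)=1-\mathrm e^{-at}$ for some $a\ge0$. Put $t_0=n^{-1}\ln(n/m)$.

In $\mathrm e^\epsilon G$, the expected number of infected nodes at time $t$ is at most $m\mathrm e^{1.2nt}$. By symmetry,

$$p^{\mathrm e^\epsilon G}_{\mathcal S,j}(t_0/2)\le2(m/n)^{0.4}\le0.02 .$$

In $G$, the period with exactly $s$ infected nodes has mean length $1/(s(n-s))$. Independently of these lengths, $j$ is uninfected during that period with probability $(n-s)/(n-m)$. Its mean infection time is therefore

$$\frac1{n-m}\sum_{s=m}^{n-1}\frac1s\le2t_0 .$$

Markov's inequality gives $p^{\mathrm e^{-\epsilon}G}_{\mathcal S,j}(5t_0)\ge1/2$. By (2) and the concavity of $1-\mathrm e^{-at}$,

$$\tfrac12-\epsilon\le p^H_{\mathcal S,j}(5t_0)\le10\,p^H_{\mathcal S,j}(t_0/2)\le10(0.02+\epsilon),$$

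which is false. So every degree in $H$ exceeds $m$.

**(c)** We use the following theorem of Fischer et al. [23]; see also [17]. For infinitely many $s$, there is a bipartite graph with $s$ nodes on each side whose edges are partitioned into $D=s^{\Omega(1/\log\log s)}$ induced matchings, each with at least $s/4$ edges. Its degrees are at most $D$, and we may assume $D\le s$.

Put $b=D^3$. Replace each left node by $b$ copies, each joined to the original neighbors by *cross edges* of weight $1/b$. Make each right node the center of a star by adding $b-1$ leaves with unit weights. The resulting network $G$ has $n=2sb$ nodes, and $D=n^{\Omega(1/\log\log n)}$.

Suppose that $H$ satisfies (4) and has fewer than $sbD/16=nD/32$ edges. For one of the matchings, say $\mathcal M$, fewer than $sb/16$ copies of its edges survive in $H$. Hence at least $s/8$ edges of $\mathcal M$ lose at least half of their copies.

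Let $\mathcal S_0$ be the union of the stars whose centers are not covered by $\mathcal M$. Let $\mathcal S_1$ be the set of left endpoints of the deleted copies of edges of $\mathcal M$. Since $\mathcal M$ is induced, all neighbors of $\mathcal S_1$ in $H$ lie in $\mathcal S_0$. Therefore

$$\sigma_H(\mathcal S_0\cup\mathcal S_1)\le\sigma_H(\mathcal S_0)+|\mathcal S_1|. \tag{13}$$

In $\mathrm e^{-\epsilon}G$, at least $s/8$ centers outside $\mathcal S_0$ receive total weight at least $1/4$ from $\mathcal S_1$. Allow one unit of time to infect such a center and one to infect a leaf. Each node of its star is then infected by time $2$ with probability at least $(1-\mathrm e^{-1/4})(1-\mathrm e^{-1/2})>0.08$. Thus

$$\sigma_{\mathrm e^{-\epsilon}G}(\mathcal S_0\cup\mathcal S_1)\ge|\mathcal S_0|+|\mathcal S_1|+n/200. \tag{14}$$

Finally, start the diffusion in $\mathrm e^\epsilon G$ from $\mathcal S_0$ alone. Call a cross edge *fast* if its delay is at most $2$, which has probability at most $4/b$. Every infected left node has a fast edge, and the expected number of such nodes is at most $4sD$. Every newly infected center ends a path of two fast edges through a left node. The expected number of such oriented paths is at most $sbD^2(4/b)^2$, and each accounts for at most $b$ star nodes. Hence

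$$\sigma_{\mathrm e^\epsilon G}(\mathcal S_0)\le|\mathcal S_0|+20sD^2=|\mathcal S_0|+10n/D. \tag{15}$$

Combining (13)–(15) with (4) gives $1/200\le2\epsilon+10/D$, which is false for large $s$. $\blacksquare$

## References

[1] S. Feizi, M. Médard, G. Quon, M. Kellis, and K. Duffy, "Network infusion to infer information sources in networks," arXiv:1606.07383, 2016.

[2] A. Benczúr and D. Karger, "Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time," *STOC*, 1996.

[3] D. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[4] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[5] A. Mercier, S. Scarpino, and C. Moore, "Effective resistance against pandemics: Mobility network sparsification for high-fidelity epidemic simulations," *PLoS Comput. Biol.*, vol. 18, 2022.

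[6] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[8] M. Goemans and J. Vondrák, "Covering minimum spanning trees of random subgraphs," *Random Struct. Algorithms*, vol. 29, 2006.

[9] J. Vondrák, "Shortest-path metric approximation for random subgraphs," *Random Struct. Algorithms*, vol. 30, 2007.

[10] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, and A. Ukkonen, "Sparsification of influence networks," *KDD*, 2011.

[11] E. Cohen, D. Delling, T. Pajor, and R. Werneck, "Sketch-based influence maximization and computation: Scaling up with guarantees," *CIKM*, 2014.

[12] A. Frieze and G. Grimmett, "The shortest-path problem for graphs with random arc-lengths," *Discrete Appl. Math.*, vol. 10, 1985.

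[13] D. Karger, D. Koller, and S. Phillips, "Finding the hidden path: Time bounds for all-pairs shortest paths," *SIAM J. Comput.*, vol. 22, 1993.

[14] M. Kapralov and R. Panigrahy, "Spectral sparsification via random spanners," *ITCS*, 2012.

[15] M. Dinitz and R. Krauthgamer, "Fault-tolerant spanners: Better and simpler," *PODC*, 2011.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," *SODA*, 2012.

[18] S. Janson, "One, two and three times $\log n/n$ for paths in a complete graph with random weights," *Combin. Probab. Comput.*, vol. 8, 1999.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[20] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, 1998.

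[21] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, 2005.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[23] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," *STOC*, 2002.
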